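# Otter's Threshold for Graph Matching by Diffuse Matrix-Vector Products

Claude

*Autonomous unpublished manuscript*

## Abstract

Color refinement, power iteration and low-rank conditional gradients see a graph only through matrix-vector products. We ask how much noise such methods tolerate when matching two graphs with $\rho$-correlated Gaussian edge weights. We consider *diffuse* queries: for some fixed $0<\gamma<1$, no vector spanned by the queries to one graph and the all-ones vector has more than an $n^{-\gamma}$ share of its squared norm on one vertex. We prove that if $\rho^2$ is below Otter's constant $\alpha\approx0.338$, then $n^{\gamma/30}$ diffuse queries match fewer than $n^\gamma$ vertices, with high probability. The bound is unconditional. It allows fully adaptive queries and unlimited computation on the answers from both graphs. The constant is sharp: for $\alpha<\rho^2<1$, a hashed form of color refinement matches every vertex with polylogarithmically many diffuse queries.

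## Introduction

Two observations of the same network are rarely isomorphic, so applications of graph isomorphism usually call for its noisy version, graph matching. In the standard dense model, two complete graphs carry Gaussian edge weights with correlation $\rho$ under a hidden permutation. The permutation is identifiable even for vanishing $\rho$ (Ganassali 2020), and Ding and Li (2022) recover it in polynomial time for every constant $\rho>0$. Their algorithm singles out a few vertices and tries all their possible images, and its exponent grows as $\rho$ decreases. Scalable methods work differently.

Kersting, Mladenov, Garnett, and Grohe (2014) showed that color refinement (**CR**) is a conditional gradient method for graph matching, started at the flat matrix. They reduced it to two operations: multiply a few vectors by the adjacency matrix, and hash the results. Their power iterated CR then uses longer random walks. This viewpoint opens a large design space. One may change the hash, the walk or the step rule, and let the results for one graph steer the computation on the other. How much noise can the best method in this space withstand?

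For sparse graphs there is a candidate answer. CR is equivalent to counting trees (Dvořák 2010), and tree statistics match correlated random graphs once $\rho^2$ exceeds Otter's constant $\alpha$ and the degree is large enough (Mao et al. 2023; Ganassali, Massoulié, and Semerjian 2024). For polylogarithmic degrees, near-quadratic time suffices (Cheng, Wang, and Ying 2026). Below $\alpha$, hardness is supported by the failure of tree correlation tests and of low-degree polynomials (Ding, Du, and Li 2023). Dense graphs, however, are not locally trees, and by Ding and Li's result $\alpha$ is no barrier to polynomial time there.

Existing lower bounds for matrix-vector algorithms do not settle the question either. Celentano, Montanari, and Wu (2020) treat a constant number of row-wise updates in regression and low-rank estimation. Simchowitz, El Alaoui, and Recht (2018) allow arbitrary adaptivity and prove logarithmic bounds for a planted eigenvector. In graph matching the hidden object has full rank, and each graph on its own is pure noise.

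Our main result is that $\alpha$ is the exact threshold in the Gaussian model for algorithms that make few products and do not single out vertices. Precisely, for $\rho^2<\alpha$, any $n^{\gamma/30}$ adaptive $\gamma$-diffuse queries leave almost all vertices unmatched. For $\alpha<\rho^2<1$, multiplying and hashing already suffices. Hence, within this class, no continuous optimizer has a better noise threshold than hashed CR. The lower bound is the contribution of this paper. The algorithm is assembled from known ingredients and is included to show sharpness.

The next two sections fix the model and state the lower bound. We then present the two halves of its proof and the algorithm. Proofs are collected in the appendix.

## Correlated Graphs and Diffuse Queries

Let $A$ and $A'$ be independent symmetric $n\times n$ matrices whose entries are, up to symmetry, independent centered Gaussians, with variance $1$ off the diagonal and $2$ on it. Let $\pi$ be an independent uniform permutation. For a constant $0<\rho<1$, put
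$$B_{\pi(i)\pi(j)}=\rho A_{ij}+\sqrt{1-\rho^2}\,A'_{ij}.$$
The permutation matrix $\Pi$ has $\Pi_{i\pi(i)}=1$.

A *query* is a vector $u$, answered by $Au$, or a vector $v$, answered by $Bv$. An algorithm chooses each query as an arbitrary measurable function of its random bits and all earlier answers. It finally outputs a permutation $\hat\pi$, and it *matches* $i$ if $\hat\pi(i)=\pi(i)$.

The queries to one graph are **$\gamma$-diffuse** if every vector $w$ in the span of these queries and $\mathbf 1$ satisfies
$$\max_i w_i^2\le n^{-\gamma}|w|^2 .$$
A run is $\gamma$-diffuse if this holds for both graphs. The condition must refer to the span, since a coordinate vector is a difference of two flat vectors.

For example, the class indicators of nested colorings are $\gamma$-diffuse exactly when every class has at least $n^\gamma$ vertices. Diffuseness thus separates refinement from individualization. A gradient $ADB$ at a point $D=UV^T$ equals $(AU)(BV)^T$, so it costs one query per column of $U$ and $V$.

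Let $t_k$ be the number of unlabeled rooted trees with $k$ edges and $F(z)=\sum_{k\ge0}t_kz^k$. Otter (1948) showed that $t_k^{1/k}\to1/\alpha$, where $\alpha=0.33832\ldots$ For $0\le z<\alpha$ we have Pólya's equation
$$F(z)=\exp\Big(\sum_{j\ge1}z^jF(z^j)/j\Big).\tag{1}$$

We write $\|M\|_p$ for the $\ell_p$ norm of the singular values of a matrix or integral operator, and $\|M\|_F=\|M\|_2$. The symbol $\varphi$ denotes the standard Gaussian density or measure. Constants may depend on $\rho$ and $\gamma$, and $n$ is large.

## The Limit of Diffuse Matrix-Vector Algorithms

**Theorem 1.** *Fix $0<\rho<\sqrt\alpha$ and $0<\gamma<1$. Consider any algorithm that makes at most $n^{\gamma/30}$ queries to the Gaussian graphs $A,B$. The probability that its run is $\gamma$-diffuse and matches at least $n^\gamma$ vertices is $O(n^{-\gamma/30})$.*

The theorem covers rounded versions of CR, truncated power iterations, low-rank conditional gradients and message passing, whenever they respect the budget and remain diffuse. It assumes nothing about the hash, the arithmetic precision or the symmetry of the algorithm.

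To see where $\alpha$ comes from, let $U,V$ be orthonormal bases of the queries to $A,B$, and consider their *overlap*
$$C=U^T\Pi V .$$
The answers at a matched pair of vertices behave like Gaussian vectors with cross-covariance $\rho C$. Nonlinear functions of such vectors have canonical correlations given by the monomials in the singular values of $\rho C$. If new queries could do no better than such functions, then $\|C\|_F^2$ would be controlled by a fixed point of (1), which is finite for $\rho^2<\alpha$.

This sketch has two gaps. First, a query entry may depend on all answers from both graphs, whereas the sketch lets it depend on one vertex only. Second, by symmetry of the matrices, the answer $Au$ contains an *echo* of $\Pi V$. The echo leaks $\Pi$ directly, and it could grow exponentially with the number of queries. The next two sections supply the tools to close both gaps.

## From Adaptive Products to Gaussian Samples

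Fix the random bits. Call an algorithm *normalized* if it first asks $\mathbf 1/\sqrt n$ of $A$ and then of $B$, and if every query is a unit vector orthogonal to the earlier queries to the same graph. By linearity, normalization costs two queries and preserves diffuseness.

After $t$ steps let $R=\rho C$ and
$$\Sigma=\begin{pmatrix}I&R\\R^T&I\end{pmatrix}.$$
Order the rows and columns of $\Sigma$ by time, and let $\Sigma=L^TL$ be its Cholesky factorization, with $L$ upper triangular. A superscript $+$ means that the next query, if there is one, is included.

The following decomposition uses the Gaussian conditioning technique of Bolthausen (2014).

**Lemma 1.** *Let $0<\rho<1$, and consider a normalized algorithm with at most $T$ queries. There are a filtration $(\mathcal F_t)$, with $\mathcal F_0$ generated by $\pi$, and adapted matrices $X,Y$ that gain one column per query to $A,B$ respectively. Each column agrees with the corresponding answer modulo the earlier queries to that graph, and*
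$$X=X^\circ+\Pi VH_A+E_A,\qquad \Pi Y=Y^\circ+UH_B+E_B .\tag{2}$$
*Moreover:*

1. *In time order, $(X^\circ,Y^\circ)=\Xi L$, where column $t$ of $\Xi$ is $N(0,I_n)$ given $\mathcal F_{t-1}$.*
2. *The column of $H_A$ or $H_B$ for step $t$ is $\mathcal F_{t-1}$-measurable and supported on earlier queries. The first rows and columns of $H_A,H_B$ vanish. Let $\Lambda_B$ be $(Y^\circ-X^\circ R)(I-R^TR)^{-1}$ with its first column set to zero. At all times, ignoring a trailing zero row,*
$$\|H_A^+-\rho\Lambda_B^TU^+\|_F\le\eta,\qquad\text{where }\mathbb E\eta^2=O(T^2).$$
*The same holds with the graphs exchanged.*
3. *The error column $e_t$ of step $t$ lies in the column span of $(U,\Pi V)$, and $\mathbb E|e_t|^2\le6T^2$. Given $\mathcal F_{t-1}$, the new column of $X$ or $Y$ is Gaussian. All its covariance eigenvalues lie in $[1-\rho^2,2]$, and all but at most $t$ equal $L_{tt}^2$.*

The component of an answer along earlier queries is determined by earlier answers, because $A$ and $B$ are symmetric. Hence the whole run is a function of $(X,Y)$. The matrices $H_A,H_B$ are the echoes.

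## What Shuffled Samples Reveal

In this section and in the proof of Theorem 1, fix $\lambda$ with $\rho^2<\lambda<\alpha$ and put $T=\lfloor n^{\gamma/30}\rfloor+2$. Call a matrix $R$ with at most $T$ rows and columns *tame* if
$$R=\mathrm{diag}(\rho,R'),\qquad\|R'\|_\infty\le0.37,\qquad\|R\|_{2\ell}^{2\ell}\le\lambda^\ell F(\lambda^\ell)\ \text{ for all }\ell\in\mathbb N .$$

Freeze $R$ and delete the echoes and errors from (2). What remains is a *shuffled sample*: the rows of $(X,\Pi Y)$ are independent $N(0,\Sigma)$, and one observes $(X,Y)$. This is Gaussian database alignment (Dai, Cullina, and Kiyavash 2019). The next lemma closes the first gap.

**Lemma 2.** *Fix $\ell\in\mathbb N$ and $\delta>0$, and consider a shuffled sample with tame $R$. Let $U,V,\hat\pi$ be functions of $(X,Y)$. Suppose that $U,V$ have at most $T$ orthonormal columns and squared row norms at most $n^{-\gamma}$. Then, for some $c>0$, with probability at least $1-\exp(-cn^{\gamma/2})$,*
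$$\|U^T\Pi V\|_{2\ell}\le(1+\delta)F(\lambda^\ell)^{1/(2\ell)}\tag{3}$$
*and $\hat\pi$ matches fewer than $n^\gamma$ vertices.*

For the second gap, note that by Lemma 1 an echo is large only if the queries correlate with the residual $Y^\circ-X^\circ R$. The next lemma says that a shuffled sample is of almost no help in finding such queries.

**Lemma 3.** *Let $\mu_1,\dots,\mu_n\in\mathbb R^d$ and $\Omega=\int\max_i\varphi(z-\mu_i)\,dz$. For $\zeta\ge1$ put $\varphi_w(z)=\varphi(z-w)\,1\{|z|\le\zeta\}$. Suppose that $b\zeta\le1/20$ and that $\int\varphi_w\ge1-1/n$ whenever $|w|\le b$. Then*
$$\int\sup_\Delta\frac{\operatorname{per}\big[\varphi_{\Delta_i}(z_j-\mu_i)\big]_{i,j}}{n!}\,dz_1\cdots dz_n\le\exp\Big(O\big(\zeta s\sqrt\Omega+\Omega\log n\big)\Big).$$
*Here $\operatorname{per}$ is the permanent, and $\Delta$ ranges over $n\times d$ matrices with $\|\Delta\|_F\le s$ and row norms $|\Delta_i|\le b$.*

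The exponent is linear in $s$, whereas a Gaussian deviation of size $s$ costs $s^2/2$. Choosing the direction after seeing the data therefore leaves the leading constant of the tail unchanged. This bounds the feedback of an echo on itself by a factor of about $\rho/(1-0.37)$, which is less than $1$ throughout the range $\rho^2<\alpha$. For this reason Theorem 1 needs no separate limit on the number of adaptive rounds.

## Tree-Hashed Color Refinement

A perfect hash turns any change of a weight into a different color, so it cannot tolerate noise. We replace it by Hermite polynomials.

Let $\mathrm{He}_m$ be the orthonormal Hermite polynomial of degree $m$, and let $|\tau|$ be the number of edges of a rooted tree $\tau$. If the root of $\tau$ has $m_\sigma$ child subtrees isomorphic to $\sigma$, put
$$f_\tau(x)=\prod_\sigma\mathrm{He}_{m_\sigma}(x_\sigma).$$
The color of vertex $i$ is now a real vector $x_i=(x_{i\tau})_\tau$.

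**Algorithm 1:** TreeCR$(A,D)$

1. **for** each rooted tree $\tau$ with $|\tau|\le D$, in order of size, **do**
2. $\quad w:=(f_\tau(x_i))_{i\le n}$;
3. $\quad u_\tau:=$ the normalized component of $w$ orthogonal to the earlier $u_\sigma$;
4. $\quad(x_{i\tau})_{i\le n}:=$ the component of $Au_\tau$ orthogonal to the earlier $u_\sigma$;
5. **return** $x_1,\dots,x_n$

**Theorem 2.** *Fix $\sqrt\alpha<\rho<1$, and let $D=\lceil c_\rho\log\log n\rceil$ for a sufficiently large constant $c_\rho$. Let $x_i$ and $y_j$ be the colors that Alg. 1 computes on $A$ and $B$. With probability $1-o(1)$,*
$$\pi(i)=\arg\max_j\sum_\tau\rho^{|\tau|+1}x_{i\tau}y_{j\tau}\qquad\text{for all }i,$$
*and the run is $\gamma$-diffuse for any fixed $\gamma<1$. It uses $(\log n)^{O(1)}$ queries.*

Growing a family of weakly correlated features follows Ding and Li (2022) and Li (2024), who start from seeds. The indexing by trees follows Mao et al. (2023) and Ganassali, Massoulié, and Semerjian (2024).

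## Conclusions

On correlated Gaussian graphs, Otter's constant separates two regimes for diffuse matrix-vector algorithms. Above it, polylogarithmically many products recover the matching. Below it, a small power of $n$ products recovers almost none of it, however the answers are processed. To go further, an algorithm must use more products or concentrate its queries on few vertices.

We have not proved a lower bound for algorithms that individualize a few vertices. That would require bounding the chance of guessing a single matched pair, which is beyond the precision of our estimates. Full-rank iterates, unweighted graphs and the critical case $\rho^2=\alpha$ also lie outside our theorems.

## Appendix

**Standard tools.** We use Markov's and McDiarmid's inequalities and the following facts. For (T1)–(T4), see Boucheron, Lugosi, and Massart (2013).

**(T1)** A sum $S$ of independent $[0,1]$-valued variables satisfies $\mathbb P(S\ge s)\le e^{2\mathbb ES-s}$. An average of $n$ i.i.d. nonnegative variables with mean $1$ and second moment at most $v$ is below $1-\varepsilon$ with probability at most $e^{-n\varepsilon^2/(2v)}$.

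**(T2)** For probability measures $P,Q$ and an event $\mathcal B$, we have $P(\mathcal B)\le(\mathrm{KL}(P\|Q)+\log2)/\log(1/Q(\mathcal B))$.

**(T3)** (Sudakov) If a centered Gaussian process has expected supremum at most $w$, its index set is covered by $\exp(O(w^2/\varepsilon^2))$ balls of radius $\varepsilon$ in its $L^2$ metric.

**(T4)** (Bousquet) Let $Z=\sup_f\sum_{j\le n}f(z_j)$ with i.i.d. $z_j$. If every $f$ is centered, $|f|\le1$ and $n\mathbb Ef^2\le v$, then $\log\mathbb Ee^Z\le3\mathbb EZ+v$.

**(T5)** Let $Z$ have i.i.d. $N(0,\Sigma)$ rows, and let $Z'=Z+\Delta$, where each column of $\Delta$ is a function of the earlier columns of $Z'$. Suppose that always $\operatorname{tr}(\Delta\Sigma^{-1}\Delta^T)\le a^2$. If $\mathbb P(Z\in\mathcal B)\le e^{-b^2/2}$ with $b>a$, then $\mathbb P(Z'\in\mathcal B)\le e^{-(b-a)^2/2}$.

Indeed, such shifts preserve Lebesgue measure. So the density ratio is $\exp(\operatorname{tr}(\Delta\Sigma^{-1}Z^T)-\frac12\operatorname{tr}(\Delta\Sigma^{-1}\Delta^T))$, and its $p$-th moment is at most $e^{p(p-1)a^2/2}$. Apply Hölder's inequality with $p=b/a$.

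**(T6)** With $\beta=(2+\log n)/n$, every nonnegative $n\times n$ matrix satisfies
$$\frac{\operatorname{per}M}{n!}\le\prod_j\Big(\frac1n\sum_iM_{ij}+\beta\max_iM_{ij}\Big).$$

This follows from Bregman (1973), as in Soules (2003). A 0/1 matrix with column sums $s_j\ge1$ has permanent at most $\prod_j(s_j!)^{1/s_j}$, and $e(s!)^{1/s}\le s+2+\log n$ for $1\le s\le n$. Write $M_{ij}=\int_0^\infty1\{M_{ij}>t\}\,dt$, use linearity in each column, and note that $n!\ge(n/e)^n$.

**Proof of Lemma 1:** Condition on $\pi$ and relabel $B$ so that $\Pi=I$. Give $\mathbb R^n\times\mathbb R^n$ the inner product
$$\langle(p,q),(p',q')\rangle=p\cdot p'+q\cdot q'+\rho(p\cdot q'+q\cdot p').$$
Write the queries as $(u,0)$ or $(0,v)$, so that their Gram matrix is $\Sigma$. Let $(p_t,q_t)$ be their Gram–Schmidt orthonormalization, and put $a_t=p_t+\rho q_t$. If step $t$ asks $u$ of $A$, then $a_s\cdot u=L_{st}$.

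Let $\mathcal E_t\subseteq\mathbb R^n$ be the span of the first $t$ queries. Let $g_t$ be the projection of $Ap_t+Bq_t$ onto $\mathcal E_t^\perp$, and let $g'_t$ be a fresh standard Gaussian vector in $\mathcal E_t$. Column $t$ of $\Xi$ is $g_t+g'_t$, and $(X^\circ,Y^\circ)$ is defined as $\Xi L$. Let $\mathcal F_t$ be generated by $\pi$, the first $t$ answers and $g'_1,\dots,g'_t$.

Conditioning a Gaussian vector on adaptively chosen linear measurements gives the same law as conditioning on those measurements fixed in advance. We may therefore compute covariances with the queries fixed. We have
$$\operatorname{Cov}(w^TAp,\,w'^TAp')=(w\cdot w')(p\cdot p')+(w\cdot p')(p\cdot w').$$
Hence, for $w\perp\mathcal E_t$,
$$\operatorname{Cov}(A,\,w\cdot g_t)=wa_t^T+a_tw^T,$$
and similarly for $B$ with $q_t+\rho p_t$ in place of $a_t$. It follows that $g_t$ is standard Gaussian on $\mathcal E_t^\perp$. It is independent of the earlier answers and of the $\mathcal E_t$-component of answer $t$. This proves part 1.

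Given $\mathcal F_{t-1}$, answer $t$ is equivalent to $g_t$ together with that component, which has dimension at most $t$. Regression on these two independent parts gives
$$\mathbb E[A\mid\mathcal F_t]=\sum_{s\le t}(g_sa_s^T+a_sg_s^T)+N_t .$$
Here $N_t$ is a martingale. Its increments have conditional covariance of rank at most $T$, dominated by the covariance $2I$ of $A$ in the Frobenius geometry. So $\mathbb E\|N_t\|_F^2\le2T^2$.

Suppose step $t$ asks $u$ of $A$; the other case is symmetric. Since $Au=\mathbb E[A\mid\mathcal F_t]u$,
$$Au=(\Xi L)_{\cdot t}+\sum_{s<t}(p_s+\rho q_s)(g_s\cdot u)+\Big(N_tu-\sum_{s\le t}L_{st}g'_s\Big).\tag{4}$$
Define the new column of $H_A$ as $\rho V^T\sum_{s<t}q_s(g_s\cdot u)$, with its first entry set to zero. Define $e_t$ as the projection of the last bracket off the earlier queries to $A$. Then (2) defines the new column of $X$.

This column differs from $Au$ only within the span of the earlier queries to $A$. Indeed, that span contains each $p_s$ with $s<t$, and for $t\ge3$ it contains $\mathbf 1$. For $t\le2$ the middle sum in (4) vanishes.

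The vectors $Au$ and $(\Xi L)_{\cdot t}$ have the same projection onto $\mathcal E_t^\perp$, so $e_t\in\mathcal E_t$. The columns of $L$ are unit vectors and $\mathbb E\sum_s|g'_s|^2\le T^2$. Therefore $\mathbb E|e_t|^2\le6T^2$.

On $\mathcal E_t^\perp$ and on the span of the earlier queries to $A$, the random part of the new column is $L_{tt}(g_t+g'_t)$, and $L_{tt}^2\in[1-\rho^2,1]$. On the remaining subspace the column equals $Au$ and is independent of that part. Its covariance there is at most $2I$. It is at least $(1-\rho^2)I$, even after conditioning on all of $B$. This proves part 3.

Finally, let $Q$ and $G$ have columns $q_s$ and $g_s$. Each $g_s$ is orthogonal to all queries up to step $s$. Hence $H_A^+=\rho V^TQG^TU^+$, apart from the first row. Also, $\Xi Q^TV$ consists of the $B$-columns of $\Xi L^{-T}=(X^\circ,Y^\circ)\Sigma^{-1}$, so
$$\Xi Q^TV=(Y^\circ-X^\circ R)(I-R^TR)^{-1}.$$
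Since $\|Q\|_\infty\le(1-\rho)^{-1/2}$, part 2 holds with $\eta^2=\sum_s|g'_s|^2/(1-\rho)$. ∎

**The Mehler kernel.** For tame $R$, let $K(x,y)$ be the density of $N(0,\Sigma)$ relative to $\varphi\otimes\varphi$. It integrates to $1$ in each variable. After rotations, it is a product of one-dimensional kernels whose correlations are the singular values $r_k\le0.6$ of $R$.

By Mehler's formula, the singular values of $K$ are the monomials in the $r_k$. Tameness and (1) give
$$\|K\|_{2\ell}^{2\ell}=\prod_k\frac1{1-r_k^{2\ell}}=\exp\sum_{j\ge1}\frac{\|R\|_{2\ell j}^{2\ell j}}j\le F(\lambda^\ell).\tag{5}$$
Gaussian integration gives, for $p=5/2$ and any $q>1$,
$$\iint K^p\,d\varphi\,d\varphi=\prod_k(1-r_k^2)^{-\frac{p-1}2}\big(1-(p-1)^2r_k^2\big)^{-\frac12},$$
$$\int\|K(\cdot,y)\|_{L^q(\varphi)}\,d\varphi(y)=\prod_k\Big(\frac{1+(q-1)r_k^2}{1-r_k^2}\Big)^{\frac{q-1}{2q}} .$$
For fixed $q$, both are bounded uniformly over tame $R$, because $\sum_kr_k^2\le\lambda F(\lambda)$.

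Put $\Omega(X)=\int\max_iK(x_i,y)\,d\varphi(y)$. If $X$ has i.i.d. standard Gaussian rows, then
$$\mathbb P(\Omega(X)>N)\le e^{-N/2}\qquad\text{for all }N\ge T.\tag{6}$$
To see this, take $q=60/\gamma$ and $\psi(y)=n^{1/q}\|K(\cdot,y)\|_{L^q(\varphi)}$. Then
$$\Omega(X)\le\int\psi\,d\varphi+\sum_i\int K(x_i,y)\,1\{K(x_i,y)>\psi(y)\}\,d\varphi(y).$$
The summands are independent and lie in $[0,1]$. Since $K1\{K>\psi\}\le K^q\psi^{1-q}$, their total mean is $O(n^{1/q})=o(T)$. The first term is also $O(n^{1/q})$. Now apply (T1).

**Proof of Lemma 2:** Put $N=n^{\gamma/2}$ and $M=F(\lambda^\ell)^{1/(2\ell)}\ge1$, and fix a small $\varepsilon>0$. By the bound on $\iint K^{5/2}$, there is a constant $\kappa$ such that $K_1=\min(K,\kappa)$ and $K_2=K-K_1$ satisfy $\|K_2\|_F\le\varepsilon$.

Call row $i$ *heavy* if $\int K(x_i,y)^2d\varphi(y)>n/N$, and *light* otherwise. Let $k(y)=\frac1n\sum_iK(x_i,y)$. Let $\mathcal G$ be the event that the following four statements hold.

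- (G1) $\Omega(X)\le N$, and $O(N)$ rows are heavy.
- (G2) $\frac1n\sum_{i\text{ light}}\int K_2(x_i,y)^2d\varphi(y)\le3\varepsilon^2$.
- (G3) $\varphi\{y:k(y)<1-\varepsilon\}=O(N/n)$.
- (G4) $\big\|[K_1(x_i,y_j)/n]_{i,j}\big\|_{2\ell}\le M+2\varepsilon$.

Each fails with probability at most $e^{-cN}$. For (G1), use (6) and (T1); a row is heavy with probability at most $F(\lambda)N/n$. For (G2), multiply by $N$ and use (T1).

For (G3), the points $y$ with $\int K(x,y)^2d\varphi(x)>n/N$ have measure $O(N/n)$. Every other $y$ has $k(y)<1-\varepsilon$ with probability at most $e^{-\varepsilon^2N/2}$, by (T1). Markov's inequality finishes this case.

For (G4), the $2\ell$-th power of the norm does not depend on the shuffle. It has mean $\|K_1\|_{2\ell}^{2\ell}+O(1/n)$ and changes by $O(1/n)$ when one pair is resampled. Use (5) and McDiarmid's inequality.

Pad $U,V$ with zero columns to width $T$. Fix a $T\times T$ matrix $J$ in the unit ball of the norm dual to $\|\cdot\|_{2\ell}$, and let $W=UJV^T$. Then $W$ lies in the corresponding dual unit ball, $\|W\|_F\le1$, and $|W_{ij}|\le N^{-2}$. Also $\langle J,U^T\Pi V\rangle=\sum_iW_{i\pi(i)}$.

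Let $\mathbb E_0$ refer to independent standard Gaussian $X,Y$. Since $W$ and $\mathcal G$ depend only on $(X,Y)$,
$$\mathbb E\big[e^{N^2\sum_iW_{i\pi(i)}};\mathcal G\big]=\mathbb E_0\Big[\frac{\operatorname{per}[K(x_i,y_j)e^{N^2W_{ij}}]}{n!};\mathcal G\Big].\tag{7}$$
For $|t|\le1$ we have $Ke^t\le K+K_1(t+t^2)+2K_2|t|$. On light rows we further use $2|W_{ij}|K_2/n\le\varepsilon W_{ij}^2+(K_2/n)^2/\varepsilon$. Since $\kappa N^2/n\le\varepsilon$, the $j$-th factor in (T6) is at most $m(y_j)+d_j$, where
$$m(y)=\max\{k(y),1-\varepsilon\}+3\beta\max_iK(x_i,y)+\frac2n\sum_{i\text{ heavy}}K(x_i,y)+\frac{N^2}{\varepsilon n^2}\sum_{i\text{ light}}K_2(x_i,y)^2,$$
$$d_j=N^2\sum_i\Big(\frac{K_1(x_i,y_j)}nW_{ij}+2\varepsilon W_{ij}^2\Big).$$

Now $m+d\le me^{d/m}$. By duality, (G4) and $m\ge1-\varepsilon$,
$$\sum_j\frac{d_j}{m(y_j)}\le N^2\,\frac{M+4\varepsilon}{1-\varepsilon}.$$
The function $m$ is determined by $X$. By (G1)–(G3),
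$$n\Big(\int m\,d\varphi-1\Big)\le O(N\log n)+3\varepsilon N^2\le4\varepsilon N^2 .$$
Integrating over the independent $y_j$, we see that (7) is at most $\exp\big(N^2\big(\frac{M+4\varepsilon}{1-\varepsilon}+4\varepsilon\big)\big)$.

Hence the probability that $\mathcal G$ holds and $\langle J,U^T\Pi V\rangle>\frac{M+4\varepsilon}{1-\varepsilon}+5\varepsilon$ is at most $e^{-\varepsilon N^2}$. Take a union bound over an $\varepsilon$-net of the dual ball, of size at most $(3/\varepsilon)^{T^2}$. For small $\varepsilon$ this proves (3).

For $\hat\pi$, repeat (7) with $1\{\hat\pi(i)=j\}$ in place of $N^2W_{ij}$. The $j$-th factor in (T6) is then at most $k(y_j)+(2/n+3\beta)\max_iK(x_i,y_j)$. So the number $Z$ of matched vertices satisfies $\mathbb E[e^Z;\Omega(X)\le N]\le e^{O(N\log n)}$. Since $n^\gamma=N^2$, Markov's inequality and (6) complete the proof. ∎

**Proof of Lemma 3:** We bound the integral of a maximized likelihood by covering, in the manner of Cesa-Bianchi and Lugosi (2001).

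For $|z|\le\zeta$ and $|w|\le b$, the number $e^{w\cdot z-|w|^2/2}-1$ has absolute value at most $0.1$. By the exponential series it equals $\langle a(w),\Phi(z)\rangle$, where
$$\Phi(z)=\big((z/2\zeta)^{\otimes k}\big)_{k\ge0},\qquad a(w)_0=e^{-|w|^2/2}-1,\qquad a(w)_k=e^{-|w|^2/2}\frac{(2\zeta w)^{\otimes k}}{k!}\quad(k\ge1).$$
Here $|\Phi(z)|^2\le2$ and $|a(w)|\le3\zeta|w|$.

By (T6), the normalized permanent is at most $\prod_jm_\Delta(z_j)$, where
$$m_\Delta(z)=\frac1n\sum_i\varphi_{\Delta_i}(z-\mu_i)+2\beta\max_i\varphi(z-\mu_i).$$
The masses $\int m_\Delta$ lie in $[1,1+2\beta\Omega]$ and differ by at most $1/n$.

Put $\nu_i(z)=\varphi_0(z-\mu_i)/(nm_0(z))$, so that $\sum_i\nu_i\le1$. With $\Psi(z)=(\nu_i(z)\Phi(z-\mu_i))_i$ and $a(\Delta)=(a(\Delta_i))_i$, we have
$$m_\Delta=m_0\big(1+\langle a(\Delta),\Psi\rangle\big),\qquad|\langle a(\Delta),\Psi\rangle|\le0.1,\qquad|a(\Delta)|\le3\zeta s .$$
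The operator $\Gamma=n\int\Psi\Psi^Tm_0$ has trace at most $2n\int m_0\max_i\nu_i\le2\Omega$.

Let $\omega=\zeta s\sqrt\Omega$. For $g\sim N(0,\Gamma)$, the process $\langle a(\Delta),g\rangle$ has expected supremum at most $5\omega$. By (T3), the matrices $\Delta$ split into $e^{O(\omega)}$ cells. Each cell has a center $\Delta'$ with $|\Gamma^{1/2}(a(\Delta)-a(\Delta'))|^2\le\omega$ throughout the cell.

Within a cell, put
$$f_\Delta=\frac{m_\Delta}{m_{\Delta'}}-1=\Big\langle a(\Delta)-a(\Delta'),\ \frac{m_0}{m_{\Delta'}}\Psi\Big\rangle .$$
Let the $z_j$ be independent with density proportional to $m_{\Delta'}$. Since $1+f\le e^f$, the cell contributes at most
$$(1+2\beta\Omega)^n\ \mathbb E\exp\sup_\Delta\sum_jf_\Delta(z_j).$$
We have $|f_\Delta|\le1/4$, $n|\mathbb Ef_\Delta|\le1$ and $n\mathbb Ef_\Delta^2\le2\omega$. By Cauchy–Schwarz,
$$\mathbb E\sup_\Delta\sum_j\big(f_\Delta(z_j)-\mathbb Ef_\Delta\big)\le6\zeta s\sqrt{\operatorname{tr}\Gamma/0.9}\le9\omega .$$
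By (T4), the contribution is at most $\exp(O(\omega+\Omega\log n))$. Summing over the cells proves the lemma. ∎

**Proof of Theorem 1:** Normalize the algorithm, and let it halt with an arbitrary output just before any query that would violate diffuseness. It then makes at most $T$ queries, and the rows of $U,V$ always have squared norm at most $n^{-\gamma}$. Put $h=T^7$, and note that $n^{\gamma/2}=\Theta(T^{15})$.

*Step 1: admissible parameters.* Since $t_k$ is at most the $k$-th Catalan number and $\lambda^2<0.115$, we have $F(\lambda^2)<1.153$. Choose $\delta>0$ with
$$\rho^2(1+2\delta)^2\le\lambda,\qquad(1+\delta)^4F(\lambda^2)\le1.16 .$$
Call $(C,H_A,H_B)$ *admissible* if (3) holds for all $\ell$ and $\|H_A\|_F,\|H_B\|_F\le h$. This holds during the first two steps. Because $\|C\|_\infty\le1$, the case $\ell=1$ of (3) implies all cases beyond some constant $\ell_0$.

From step 2 on, $C=\mathrm{diag}(1,C')$, and the case $\ell=2$ gives $\|C'\|_\infty^4\le0.16$. Round the entries of an admissible triple toward zero to multiples of $n^{-2}$. Then $\rho$ times the rounded overlap is tame, since $\sqrt\alpha\cdot0.16^{1/4}<0.369$.

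A *schedule* $\theta$ lists, step by step, which graph is queried and the new rounded entries of an admissible triple. There are $n^{O(T)}$ choices per step. Stop the real run when the algorithm halts, or just before answering the first query that makes the triple inadmissible. Its *record* is $(\pi,\theta,X,Y)$ at that time.

*Step 2: surrogate runs.* Fix a schedule, with rounded matrices $R,H_A,H_B$. Define a law $P_\theta$ as follows. Draw $\pi$ uniformly, draw $(X^\circ,Y^\circ)$ with i.i.d. $N(0,\Sigma)$ rows, and solve
$$X=X^\circ+\Pi VH_A,\qquad\Pi Y=Y^\circ+UH_B\tag{8}$$
column by column. Here $U,V$ are the queries that the algorithm makes when fed $(X,Y)$. If it halts early or departs from the scheduled order of graphs, use zero queries from then on.

Given any record, define $\hat\Lambda_B$ as in Lemma 1, using the rounded $R$ and the matrices $X^\circ,Y^\circ$ obtained by solving (8). Call the record *bad* if the algorithm follows the scheduled order and one of the following holds:

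- (a) $(U^+)^T\Pi V^+$ violates (3) for some $\ell\le\ell_0$;
- (b) the algorithm now halts and matches at least $n^\gamma$ vertices;
- (c) $\rho\|(U^+)^T\hat\Lambda_B\|_F\ge0.99h$, or the same with the graphs exchanged.

Steps 4 and 5 will show that
$$P_\theta(\text{bad})\le e^{-cT^6}\qquad\text{for every schedule }\theta.\tag{9}$$

*Step 3: transfer to the real run.* Generate a schedule by choosing each continuation, including stopping, uniformly at random. Then sample from $P_\theta$. Call the resulting law of records $Q$, and the real law $P$.

We bound $\mathrm{KL}(P\|Q)$ by the chain rule. The schedule costs $O(T^2\log n)$ in total. For column $t$, convexity allows us to condition the real law on all of $\mathcal F_{t-1}$. Both conditional laws are then Gaussian.

By Lemma 1, the real conditional mean has three terms: the regression on the earlier columns of $(X^\circ,Y^\circ)$, the echo, and $\mathbb E[e_t\mid\mathcal F_{t-1}]$. Up to rounding, the surrogate mean has the same echo and applies the same regression to the earlier columns of $(X^\circ+E_A,Y^\circ+E_B)$. The regression vector has norm $O(1)$, because $\Sigma$ is well conditioned.

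Rounding changes the regression vector, the echoes and the conditional variance by $O(Tn^{-2})$. This is negligible, as $\mathbb E\|\Xi\|_F^2\le nT$. So the two means differ by $O(T^3)$ in expected squared norm. By part 3 of Lemma 1, the covariances contribute $O(T)$. Summing over the steps gives $\mathrm{KL}(P\|Q)=O(T^4)$. By (9) and (T2),
$$P(\text{bad})=O(T^{-2}).$$

In the real run, $\eta+\|\hat\Lambda_B-\Lambda_B\|_F$ has second moment $O(T^3)$. With probability $1-O(T^{-11})$ it is at most $0.01h$, and likewise with the graphs exchanged. On this event, a stop caused by inadmissibility implies (a) or (c), by part 2 of Lemma 1. If there is no such stop, a successful run implies (b). So the theorem follows from (9).

*Step 4: events (a) and (b).* If both echoes are deleted from (8), Lemma 2 bounds the probability of these events by $e^{-cT^{15}}$. The echoes form a shift as in (T5), with $a^2\le2h^2\|\Sigma^{-1}\|_\infty\le5T^{14}$. Hence the probability under $P_\theta$ is still at most $e^{-c'T^{15}}$.

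*Step 5: event (c).* By symmetry, it suffices to treat the displayed case. Put
$$r=0.37,\qquad S=(I-R^TR)^{1/2},\qquad G=(Y^\circ-XR)S^{-1}.$$
Apart from its first column, $\hat\Lambda_B$ equals $GS^{-1}+\Pi VH_ARS^{-2}$. Since $\rho<0.5817$, event (c) implies
$$\|(U^+)^TG\|_F\ge\sqrt{1-r^2}\Big(\frac{0.99}{0.5817}-\frac r{1-r^2}\Big)h\ge1.18h .\tag{10}$$

Let $\mu_i=S^{-1}R^Tx_i$, $z_j=S^{-1}y_j$ and $\zeta=2T^3$. For these $\mu_i$, the quantity $\Omega$ of Lemma 3 equals $\Omega(X)$. Call the record *regular* if $\Omega(X)\le3T^6$ and $|z_{\pi(i)}-\mu_i|\le\zeta$ for all $i$.

Regularity fails with $P_\theta$-probability at most $e^{-cT^6}$. Indeed, by (6) and the Gaussian tail bound, the unshifted sample $(X^\circ,Y^\circ)$ satisfies these conditions with bounds $T^6$ and $T^3$, except with that probability. The echoes move each row by at most $hn^{-\gamma/2}=O(T^{-8})$. Such a shift at most doubles a Gaussian density within distance $T^3$ of its center, and leaves mass below $1/n$ outside. Hence $\Omega(X)\le2\Omega(X^\circ)+1$.

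Let $\mathcal B$ be the event that the algorithm follows the scheduled order, the record is regular, and (10) holds. We regard $\mathcal B$ as an event about $(\pi,X,Y^\circ)$, with $Y$ given by the second equation of (8).

First consider the law $P'$ in which $H_A$ is replaced by zero and $H_B$ is kept. The substitution in (8) is triangular and preserves Lebesgue measure. So, given $\pi$, the density of $(X,z_1,\dots,z_n)$ under $P'$ is $\prod_i\varphi(x_i)\varphi(G_i)$, where
$$G_i=z_{\pi(i)}-\mu_i-(UH_BS^{-1})_i .$$

Fix the shape of $U^+$, for which there are two possibilities, and a matrix $J$ with $\|J\|_F=1$. Put $\xi=1.16h$. Since $\|U^+J\|_F=1$,
$$e^{\xi\langle U^+J,G\rangle-\xi^2/2}\prod_i\varphi(G_i)=\prod_i\varphi(z_{\pi(i)}-\mu_i-\Delta_i),\qquad\Delta=UH_BS^{-1}+\xi U^+J .$$
The matrix $\Delta$ depends on $(X,Y)$ but not on $\pi$. It has Frobenius norm $O(h)$ and row norms $O(T^{-8})$.

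Restrict to regular records, average over $\pi$, and apply Lemma 3 for each $X$. This gives
$$P'\big(\mathcal B,\ \langle U^+J,G\rangle\ge\xi\big)\le\exp\big(-\xi^2/2+O(T^6h)\big).$$
On $\mathcal B$, some $J$ in a fixed $0.01$-net of the unit sphere satisfies $\langle U^+J,G\rangle\ge\xi$. The net has size $e^{O(T^2)}$, and $T^6h=o(h^2)$. Therefore
$$P'(\mathcal B)\le e^{-(1.15h)^2/2}.$$

Finally, restore $H_A$. This shifts $(X,Y^\circ)$ by $(\Pi VH_A,0)$. The first column of $H_A$ vanishes, so (T5) applies with
$$a=1.08h\ge\frac h{\sqrt{1-r^2}}\ge\|H_A(I-RR^T)^{-1/2}\|_F .$$
Hence $P_\theta(\mathcal B)\le e^{-(0.07h)^2/2}$. This proves (9) and the theorem. ∎

**Proof of Theorem 2:** Relabel so that $\Pi=I$. Interleave the two runs tree by tree and apply Lemma 1. There are at most $4^{D+1}=(\log n)^{O(1)}$ trees.

Let $C^*=\mathrm{diag}(\rho^{|\tau|})$, let $L^*$ be the corresponding Cholesky factor, and put $(X^*,Y^*)=\Xi L^*$. The rows of this matrix are i.i.d. Within a row $(x^*,y^*)$, the pairs $(x^*_\tau,y^*_\tau)$ are independent with correlations $\rho^{|\tau|+1}$. By Hermite orthogonality, the $f_\tau(x^*)$ are orthonormal and
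$$\mathbb E f_\sigma(x^*)f_\tau(y^*)=C^*_{\sigma\tau}.$$

Put $M=\exp((\log\log n)^3)$, and let $\lesssim$ hide a fixed power of $M$. With probability $1-o(1)$, the following hold.

- All entries of $\Xi,X^*,Y^*$ are at most $\log n$ in absolute value.
- We have $\eta\le M$ and $|e_t|\le M$ for all $t$.
- Every empirical second moment among the variables $x^*_\tau,y^*_\tau,f_\tau(x^*),f_\tau(y^*)$ is within $M/\sqrt n$ of its mean.

The last item follows from Chebyshev's inequality, since the fourth moments are at most $9^D$ by Gaussian hypercontractivity. On the range of the first item, each $f_\tau$ and its gradient are bounded by $M$.

Suppose that the computed coordinates for trees with fewer than $k$ edges are entrywise within $\varepsilon$ of $X^*,Y^*$, where $n^{-1/2}\le\varepsilon\le n^{-1/4}$. The hashes for trees with at most $k$ edges depend only on these coordinates. They are therefore nearly orthogonal, and
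$$|\sqrt n\,u_\tau(i)-f_\tau(x^*_i)|\lesssim\varepsilon ,$$
and likewise for $B$. Up to this level, it follows that $\|C-C^*\|_F\lesssim\varepsilon$. Cholesky factorization is Lipschitz in Frobenius norm on matrices with spectrum in $[1-\rho,1+\rho]$. So $(X^\circ,Y^\circ)$ and $(X^*,Y^*)$ differ entrywise by $\lesssim\varepsilon$.

Consider a column computed at level $k$, say for $A$. It differs from the corresponding column of $X^\circ$ by a vector in the span of $(U,V)$. This vector comes from three sources: the projection of that column onto the earlier queries, the echo, and $e_t$.

Each has Euclidean norm $\lesssim\varepsilon\sqrt n$. For the projection, $x^*_\tau$ is centered and independent of the earlier hashes. For the echo, use part 2 of Lemma 1: in the starred sample, the rows of $\Lambda_B$ are centered and independent of the $x^*$-coordinates obtained so far. For $e_t$, use $|e_t|\le M$.

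After deleting the repeated vector $\mathbf 1/\sqrt n$, the columns of $(U,V)$ have Gram matrix at least $(1-\rho-o(1))I$. So unit vectors in their span have entries $\lesssim n^{-1/2}$. The entrywise error at level $k$ is therefore $\lesssim\varepsilon$.

After $D+1$ levels the error is $M^{O(D)}n^{-1/2}=n^{-1/2+o(1)}$. The bound on unit vectors also gives diffuseness.

Finally, by Otter's theorem, $s=\sum_\tau\rho^{2|\tau|+2}\ge\log^2n$ once $c_\rho$ is large. In the starred sample, the score of $(i,j)$ has mean $s$ if $i=j$ and mean $0$ otherwise. It is a sum of independent subexponential terms with weights at most $1$. By Bernstein's inequality, it deviates from its mean by more than $s/4$ with probability at most $2e^{-cs}$. The computed scores differ from the starred ones by $o(1)$. A union bound over the $n^2$ pairs completes the proof. ∎
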